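# How Many Matrix Products Does Muon's Spectral Bias Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon spends matrix multiplications on Newton–Schulz (NS) iterations, and on separable data sufficiently accurate iterations steer it to the optimal spectral margin. The cost of one accurate update is known, but the cost of reaching this margin is not. We determine it up to a doubly logarithmic factor for multiclass linear classification. We work in exact arithmetic, with methods that start from zero and use full-batch gradients, linear combinations, transposes, and matrix products. Let $p$ be the smaller side of the weight matrix, and let $p^{-1/2}\le\varepsilon\le1/2$. Reaching a $1-\varepsilon$ fraction of the optimal spectral margin takes $\Omega(\sqrt p/\varepsilon)$ products in the worst case. This holds even if gradients are free and every product may be replaced by an exact orthogonalization. Conversely, $O((\sqrt p/\varepsilon)\log\log p)$ products suffice. The method attaining this bound differs from Muon: it applies NS to a warm-started inverse built from the weights. Its depth is $O(\log\log p)$, independent of the accuracy and the horizon, and its margin gap after $T$ updates is $O(1/T)$.

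## 1 Introduction

Muon trains matrix parameters by approximately orthogonalizing their momentum (Jordan et al., 2024). Its extra cost over momentum gradient descent consists mainly of the matrix products in its NS iterations. On separable data these products change the solution. Gradient descent maximizes the Frobenius margin (Soudry et al., 2018), whereas Muon with exact orthogonalization maximizes the spectral margin (Fan et al., 2025).

Anonymous (2026) studies how much of this bias survives finite NS depth. That paper shows that every fixed cubic depth leaves a margin gap on some dataset, and that depth $O(\log T)$ gives a gap of $O(\log T/\sqrt T)$ after $T$ updates. It also proves two separate obstructions. Its learning-rate schedule can require $\Omega(\varepsilon^{-2})$ updates to reach gap $\varepsilon$, and a uniformly $\varepsilon$-accurate update in its polynomial class requires $\Theta(\log(p/\varepsilon))$ products. A lower bound on the cost of the whole training run is left open.

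These obstructions do not determine that cost. A different schedule may avoid the first. The second concerns one update computed from scratch, while a training method can reuse earlier work. A method might even let gradient steps do almost everything and orthogonalize only a few times. We therefore ask:

*How many matrix products does a whole training run need in order to reach the spectral margin?*

**Our Contributions.** We answer this question for full-batch methods that start from zero and use the operations listed in the abstract.

First, we construct multiclass datasets on which $m$ rounds of orthogonalization, for $m\le p/74-1$, reach at most a fraction $1/(1+\Omega(\sqrt p/(m+1)))$ of the optimal margin. Each round may have infinite NS depth, and any number of gradient steps may separate the rounds. The resulting bound $\Omega(\sqrt p/\varepsilon)$ is exponentially larger than the cost of one accurate update.

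Second, we give a method with fixed depth $q=O(\log\log p)$ whose margin gap is $O(1/T)$ on every separable dataset. Its depth is at most five for $p\le700{,}000$. Thus growing depth is unnecessary once the optimizer may be modified and carry state between updates.

Together, the results determine the total cost up to a factor $O(\log\log p)$ when $p^{-1/2}\le\varepsilon\le1/2$. In this range, exact orthogonalization saves at most that factor over single matrix products in the worst case.

## 2 Related Work

**Implicit bias of Muon.** Fan et al. (2025) treat exact Muon in linear classification, and Gronich & Vardi (2026) treat smooth homogeneous networks. Anonymous (2026) is the closest work and the source of our question. Wu et al. (2026) show that fixed depth with a positive stabilizer gives the Frobenius bias under step-size conditions. Both of the latter papers recover the spectral margin by letting the depth grow.

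**Cost of orthogonalization.** Amsel et al. (2026) optimize the polynomials used in one orthogonalization. Li & Tsuchiya (2026) obtain nonsmooth stationarity guarantees with depth logarithmic in the accuracy. Ahn et al. (2025) warm-start a power iteration across updates, and Newhouse et al. (2025) use odd polynomials to control the spectral norm of the weights. Our method also uses a warm start and acts on the weights.

**Accelerated margin maximization.** Game formulations yield fast margin rates (Ji et al., 2021; Wang et al., 2023). Our outer iteration combines optimistic updates (Rakhlin & Sridharan, 2013) with gradient sliding (Lan, 2016). These tools already give $1/T$ rates when spectral projections are exact. Errors in such operations generally accumulate under acceleration (Devolder et al., 2014), which suggests that their precision must grow with $T$. The new part of our upper bound is that the errors of a fixed-depth computation can be absorbed.

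**Oracle lower bounds.** Our lower bound follows the chain method of Nesterov (2004), in the form where two resources must alternate (Arjevani & Shamir, 2015). Here one resource is an unlimited supply of softmax gradients. We contain them with local symmetries, in the spirit of the gadgets of Cai et al. (1992).

## 3 Preliminaries

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. Scalar functions act on symmetric matrices through their eigenvalues.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$. The classifier is $W\in\mathbb R^{k\times d}$, and $p:=\min\{k,d\}$. Define
$$z_{ic}(W)=(e_{y_i}-e_c)^\top Wh_i,\qquad \mu(W)=\min_{i,\,c\ne y_i}z_{ic}(W),$$
$$\widehat\gamma(W)=\frac{\mu(W)}{\|W\|_{\rm op}},\qquad \gamma_*=\max_{W\ne0}\widehat\gamma(W).$$
We assume separability, so $\gamma_*>0$. Fix $U$ with $\|U\|_{\rm op}=1$ and $\mu(U)=\gamma_*$. Then $\|U\|_{\rm F}^2\le p$.

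**Losses.** Let $E_i(W)=\sum_{c\ne y_i}e^{-z_{ic}(W)}$. A *loss* is a function $\sum_i\vartheta(E_i)$ with $\vartheta$ differentiable. This includes cross-entropy, $\mathcal L=\frac1n\sum_i\log(1+E_i)$, and the exponential loss $\sum_iE_i$.

Our algorithm can use either potential below, where $H=\max_i\|h_i\|_2$. The second is the transformed loss used by Anonymous (2026).

| Potential $\Phi$ | $B$ | $\Gamma$ |
|---|---|---|
| $\log\sum_iE_i$ | $\sqrt2H$ | $1+\log(nk)$ |
| $\log(e^{n\mathcal L}-1)$ | $\sqrt2\,nH$ | $1+n\log k$ |

In both cases $\nabla\Phi$ is a scalar multiple of a loss gradient. Expanding $e^{n\mathcal L}=\prod_i(1+E_i)$ shows that both potentials have the form $\log\sum_Ae^{-\langle A,W\rangle}$. Each $A$ is a nonempty sum of matrices $(e_{y_i}-e_c)h_i^\top$ and has $\|A\|_{\rm F}\le B$, and every one-term sum occurs. Hence $\Phi$ is convex and $B^2$-smooth, and
$$\Phi\ge-\mu,\qquad \Phi(0)\le\Gamma,\qquad \langle-\nabla\Phi(W),U\rangle\ge\gamma_*.\tag{1}$$

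**Newton–Schulz (NS).** Let $\phi(u)=\frac32u-\frac12u^3$ and $\psi_q=\phi^{\circ q}$. We also use the iteration of Schulz (1933) for the inverse of $S$, namely $R\mapsto2R-RSR$. A step of either iteration costs two products.

**Computation model.** A *circuit* starts with the zero $k\times d$ matrix and the identities $I_k,I_d$. It may take transposes, form linear combinations, and evaluate loss gradients, all for free. It pays for each matrix product. Operations must match class indices with class indices and feature indices with feature indices. Coefficients may depend arbitrarily on the dataset. Entrywise extraction and reassembly are excluded, as in Anonymous (2026), since they would simulate a product for free.

Our lower bound covers a stronger operation. A *spectral round* makes available the smallest linear space that contains all $k\times d$ matrices obtained so far and is closed under
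$$(A,A',A'')\mapsto AA'^\top A''.$$
One round provides NS at any depth and the exact polar factor, since both are odd polynomials of their input. It also provides a Shampoo update (Gupta et al., 2018). Muon started from zero uses one round per update, whatever its momentum, learning rates, and depth.

A circuit with $m$ products uses at most $m$ rounds. Indeed, let $\mathcal T$ be the space just described. By induction, every class-by-class matrix in the circuit lies in $\operatorname{span}\{I,AA'^\top:A,A'\in\mathcal T\}$, and similarly on the feature side. Every product of class-by-feature type therefore lies in $\mathcal T$.

## 4 Main Results

### 4.1 A Lower Bound for the Whole Training Run

**Theorem 4.1 (Rounds of orthogonalization).** *Let $m\ge0$ and $p\ge74(m+1)$ be integers. There is a separable multiclass dataset with $d=p\le k$, and with $n,k$ polynomial in $p$, that has the following property. Every nonzero $W$ obtained from zero using at most $m$ spectral rounds, and any number of full-batch loss gradients and linear combinations, satisfies*
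$$\widehat\gamma(W)\le\gamma_*\Big(1+\frac{\sqrt p}{61(m+1)}\Big)^{-1}.\tag{2}$$

Even half of the optimal margin thus requires $\Omega(\sqrt p)$ rounds. Deeper iterations and additional gradient steps do not reduce this number.

### 4.2 Fixed Depth Nearly Attains the Lower Bound

Transposing if necessary, assume that $W$ has $p$ rows. The depth depends only on $p$:
$$q=\lceil\log_2\log_2(6000p)\rceil,\qquad\lambda=(3/2)^q,\qquad\delta=\frac1{250p},\qquad a=400\sqrt p.$$
Define the polynomial
$$\xi(y)=\delta y^2+\big((2y-1)^2+\lambda^{-2}\big)\,\frac{1+\psi_q(2y-1)}2.\tag{3}$$
For a parameter $\rho>0$, put
$$\eta=\frac{\sqrt{\Gamma/p}}B,\qquad\sigma=\eta B^2,\qquad\tau=\frac{1000\rho}{\sqrt p},\qquad K=\Big\lceil\frac{B\sqrt\Gamma}\rho\Big\rceil.$$

**The method.** Initialize $W_0=D_0=\bar D_0=X_0=0$ and $R_0=I/6$, and let $r_b=6+b/a$. Stage $b\ge1$ begins with
$$\hat X_b=X_{b-1}+\bar D_{b-1}/a,\qquad\hat S_b=r_bI-\hat X_b\hat X_b^\top/r_b.$$
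Obtain $R_b$ by $q$ Schulz steps for $\hat S_b^{-1}$, started from $R_{b-1}$, and set
$$Y_b=2000\rho\,\xi(R_b)\hat X_b/r_b.\tag{4}$$
Then, for $t=(b-1)K+1,\dots,bK$, perform the updates
$$\begin{aligned}G_t&=-\nabla\Phi(W_{t-1}+\eta D_{t-1}),\\ D_t&=\frac{\sigma D_{t-1}+\tau\bar D_{b-1}+G_t-Y_b}{\sigma+\tau},\\ W_t&=W_{t-1}+\eta D_t.\end{aligned}\tag{5}$$
Let $\bar D_b$ be the average of these $K$ directions, and set $X_b=X_{b-1}+\bar D_b/a$.

A stage uses at most $4q+4$ products: $2q$ for each of the two iterations, one for the Gram matrix, two more for (3), and one for (4). The method is a momentum method with a matrix-valued weight decay $Y_b$. NS concentrates this decay on singular values that approach the moving limit $r_b$.

**Theorem 4.2 (Spectral-margin recovery at fixed depth).** *Suppose the data are separable and $\rho\ge\gamma_*$. For every $b>1200\rho\sqrt p/\gamma_*$,*
$$0\le\gamma_*-\widehat\gamma(W_{bK})\le\frac{3600\rho\sqrt p}{b}.\tag{6}$$

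The choice $\rho=B\sqrt\Gamma$ is always valid and gives $K=1$. With the exponential loss, the gap after $T$ gradient evaluations is then $O(H\sqrt{p\log(nk)}/T)$ along a single trajectory.

**Comparison with finite-NS Muon.** For Muon, Anonymous (2026) proves a gap of $O(\log T/\sqrt T)$ with depth $O(\log T)$, and a persistent gap at fixed depth even when $p=2$. The method above has gap $O(1/T)$ and never changes its depth.

Let $\mathsf P(p,\varepsilon)$ be the least number of products that suffices to reach $\widehat\gamma\ge(1-\varepsilon)\gamma_*$ on every separable dataset with $\min\{k,d\}=p$. Define $\mathsf R(p,\varepsilon)$ in the same way for spectral rounds.

**Corollary 4.3 (Total cost).** *There is an absolute constant $C$ such that, for $p\ge4$ and $p^{-1/2}\le\varepsilon\le1/2$,*
$$\frac{\sqrt p}{122\,\varepsilon}-1\le\mathsf R(p,\varepsilon)\le\mathsf P(p,\varepsilon)\le C\,\frac{\sqrt p}{\varepsilon}\log\log p.$$
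*The upper bound holds for all $\varepsilon\in(0,1/2]$. It is attained by an explicit algorithm that evaluates cross-entropy, its gradient, and $\mu$, and does not know $\gamma_*$.*

### 4.3 Proof Sketches

The hard dataset encodes many parallel chains. One unit of flow enters each chain. A node can pass flow on through a private singular direction, or discard it through a direction shared by all nodes. The optimal classifier passes everything on.

Gradients cannot distinguish the two weights that implement these choices, so they stop at the first node whose weights are still equal. A spectral round separates the weights and advances each chain by one node.

**Lemma 4.4 (Nested invariant spaces).** *For the dataset of Appendix A.2, there are linear spaces*
$$\mathcal V_0\subset\mathcal T_1\subset\mathcal V_1\subset\dots\subset\mathcal T_m\subset\mathcal V_m$$
*such that each $\mathcal V_i$ is closed under loss gradients and each $\mathcal T_i$ is closed under triple products. Every nonzero $W\in\mathcal V_m$ satisfies (2).*

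After $i$ rounds all available $k\times d$ matrices lie in $\mathcal V_i$, **which proves Theorem 4.1**.

For the upper bound, let
$$Z_b=aX_b=\frac{W_{bK}}{\eta K},\qquad S_b=r_bI-\frac{X_bX_b^\top}{r_b},\qquad F(s)=\int_s^\infty\xi\Big(\frac1{\max\{t,1\}}\Big)dt.$$
Call stage $b$ *regular* if $S_b\succeq\frac54I$ and $\|\bar D_b\|_{\rm F}\le a/100$. Stage $0$ is regular.

**Lemma 4.5 (Energy inequality).** *For any $\rho>0$, if stages $0,\dots,b-1$ are regular, then*
$$\mu(Z_b)\ge b\gamma_*-3\rho a+1000\rho a\operatorname{tr}F(S_b)+\frac\tau2\|\bar D_b-U\|_{\rm F}^2.\tag{7}$$

The main difficulty is that $R_b$ is only an approximate inverse. Its error is controlled by the recent motion of $S_b$. The same motion produces a negative Bregman term in the change of $\operatorname{tr}F(S_b)$, and this term pays for the error. Inequality (7) then keeps every stage regular and **yields Theorem 4.2**.

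## 5 Discussion and Conclusion

In our model, the worst-case cost of the spectral margin is set by how often spectral operations alternate with gradients. Precision beyond depth $O(\log\log p)$ does not change the order of the number of alternations when $\varepsilon\ge p^{-1/2}$.

The lower bound uses highly symmetric data with many classes and a small margin relative to the input norms. It does not cover random initialization, mini-batches, random sketches, or entrywise operations. The upper bound concerns a modified optimizer whose constants are large, and we have not tested it experimentally. The factor $\log\log p$ and the exact cost for $\varepsilon<p^{-1/2}$ remain open.

## Appendix Overview

Appendix A constructs the hard dataset and proves Lemma 4.4. Appendix B proves Lemma 4.5, Theorem 4.2, and Corollary 4.3. Notation introduced in an appendix is local to it.

## A Lower Bound

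We repeatedly use the following fact. If a differentiable function is invariant under an orthogonal map, then its gradient at a fixed point of that map is also fixed by the map.

### A.1 Characters and Templates

Let $\ell$ be an odd prime, let $\mathbb G=\mathbb F_\ell^4\times\mathbb Z_2$, and put $t_*=(0,1)$. A nonzero *frequency* $\omega\in\mathbb F_\ell^4$ and a parity $\kappa\in\{0,1\}$ define the character
$$\chi(g',g'')=(-1)^{\kappa g''}\exp(2\pi\mathrm i\,\omega\cdot g'/\ell).$$
It is *odd* if $\kappa=1$, that is, if $\chi(t_*)=-1$. Otherwise it is *even*.

Classes are pairs $(j,g)$, where $j$ is called a *sheet* and $g\in\mathbb G$. Each feature $f$ has a character $\chi_f$ and occupies two real coordinates, which we identify with $\mathbb C$. No two characters in use will be conjugate. For a real array $x=(x_{jf})$, define
$$W(x)_{(j,g),f}=\sqrt{2/|\mathbb G|}\;x_{jf}\,\chi_f(g).$$

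Divide the columns of $x$ into *blocks* according to their characters. By orthogonality of characters, $W(x)$ is the direct sum of two copies of each block, up to isometries independent of $x$. Hence $\|W(x)\|_{\rm op}$ is the largest spectral norm of a block, and triple products are computed block by block.

A *template* consists of a label sheet $j_0$ and real coefficients $u_f$. For each $g\in\mathbb G$, it contributes one example with label $(j_0,g)$ and features $(\sqrt{|\mathbb G|/2}\,u_f\chi_f(g))_f$. On this example, class $(j,g+t)$ has score
$$\Theta_j(t)=\sum_fu_fx_{jf}\operatorname{Re}\chi_f(t).$$
All examples of the template therefore have the same value
$$E=e^{-\Theta_{j_0}(0)}\sum_{j,t}e^{\Theta_j(t)}-1.\tag{8}$$
Their margin against the class at offset $t_*$ on the label sheet is
$$\Theta_{j_0}(0)-\Theta_{j_0}(t_*)=2\sum_{f\text{ odd}}u_fx_{j_0f}.\tag{9}$$

Any union of templates is invariant under translating $g$ while multiplying features by the corresponding character values. It is also invariant under negating $g$ while conjugating features. The matrices fixed by all these maps are exactly the $W(x)$. Moreover, $x\mapsto W(x)$ is a multiple of an isometry. A loss gradient at $W(x)$ is thus of the form $W(x')$, where $x'$ is proportional to the gradient with respect to $x$. We work with arrays from now on.

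### A.2 The Dataset

Put $N=m+1$, $J=\lfloor p/(74N)\rfloor$, and $\nu=JN$. Then $p/148\le\nu\le p/74$. The nodes are the pairs $v=(\iota,s)\in[J]\times[N]$, where $\iota$ is the chain and $s$ is the position. Write $v^-=(\iota,s-1)$. There is a sheet $0$ and one further sheet for each node.

**Principal features.** All of these are odd.

- A feature $\mathsf b$ and features $\mathsf c_v$, one per node, share a frequency $\alpha$.
- Each node has a feature $\mathsf s_v$ with its own frequency $\beta_v$.
- Each $v\in[J]\times\{0,\dots,N\}$ has a feature $\mathsf y_v$ with its own frequency $\upsilon_v$.

**Helper features.** There are families of frequencies $\Omega_*$, $\Omega_v$, and $\Omega'_v$, where $v$ ranges over the nodes. Each frequency in a family supplies one even and one odd feature. The *home sheet* of $\Omega_*$ and of $\Omega_v$ is $0$. That of $\Omega'_v$ is $v$.

**Constraints.** In the following table, a feature name stands for its entry on the label sheet. Each occurrence of $\pm$ gives two constraints.

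| Label sheet | Helpers | Constraints |
|---|---|---|
| $0$ | $\Omega_*$ | $\mathsf b\ge1$; $\ \mathsf y_{(\iota,0)}\ge1$ for each chain |
| $0$ | $\Omega_v$ | (in) $\mathsf s_v+\mathsf c_v-\mathsf y_{v^-}=0$; (out) $\mathsf s_v-\mathsf c_v-\mathsf y_v=0$ |
| $v$ | $\Omega'_v$ | $\mathsf c_v\pm\mathsf s_v\ge1$; $\ \mathsf b=0$; $\ \mathsf c_{v'}\pm\mathsf s_{v'}=0$ for $v'\ne v$ |

Let $L$ and $L'$ be large numbers, chosen in Appendix A.4.

- An inequality $\varphi\ge1$ contributes one template. Its principal coefficients are those of $\varphi$, and its even helpers have coefficient $L'$.
- An equality $\varphi=0$ contributes two templates. Their principal coefficients are those of $L\varphi$ and $-L\varphi$. In both, the even helpers have coefficient $L'$ and the odd helpers have coefficient $1$.

All other coefficients vanish.

**Choice of frequencies.** Draw $\alpha$, all $\beta_v$, all $\upsilon_v$, and four vectors for each helper family independently and uniformly. We first require that $\alpha,\beta_v,\upsilon_{v^-},\upsilon_v$ form a basis for every node $v$. Let $\pi_v$ be the linear involution that exchanges the first two vectors and fixes the other two. Enlarge $\Omega_v$ by its image under $\pi_v$. We also require the following.

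1. Every helper family spans $\mathbb F_\ell^4$.
2. The frequencies so obtained are nonzero and distinct up to sign.
3. No helper frequency lies in the span of the principal frequencies of a constraint.

There are $O(\nu)$ different spans in condition 3, each of dimension at most three. Every helper frequency is uniform given the principal frequencies. Also, $\pi_v\omega=\pm\omega$ confines $\omega$ to two proper subspaces. The total failure probability is therefore $O(\nu^2/\ell)$. A valid choice exists for some prime $\ell\ge p$ with $\ell=O(p^2)$.

There are at most $4\nu+1$ principal features and $24\nu+8$ helper features. They occupy at most $74\nu\le p$ real coordinates. Pad both the inputs and $W(x)$ with zero columns to obtain $d=p$. Then $k\ge p$, every class has examples, and $n,k$ are polynomial in $p$.

### A.3 Invariant Spaces

Fix $0\le i\le m$, and call a node *closed* if its position exceeds $i$. Let $\mathcal T_i$ consist of the arrays in which every helper feature vanishes outside its home sheet and every closed node $v$ satisfies the following conditions.

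- **(C1)** $x_{0,\mathsf c_v}=x_{0,\mathsf s_v}=0$.
- **(C2)** $x_{0,\mathsf y_v}=0$.
- **(C3)** The entries of the helpers from $\Omega_v$ are invariant under $(\omega,\kappa)\mapsto(\pi_v\omega,\kappa)$.
- **(C4)** $x_{v,\mathsf b}=0$, and for every node $v'\ne v$,
$$x_{v,\mathsf c_{v'}}=x_{v,\mathsf s_{v'}}=x_{v',\mathsf c_v}=x_{v',\mathsf s_v}=0.$$

Define $\mathcal V_i$ in the same way, except that at the *frontier* nodes, those in position $i+1$, condition (C1) is weakened to
$$x_{0,\mathsf c_v}=x_{0,\mathsf s_v}.\tag{10}$$
These spaces are nested as in Lemma 4.4.

**Lemma A.1 (Closure under products).** *The space $\mathcal T_i$ is closed under triple products.*

*Proof.* Consider the block with frequency $\alpha$. By (C1) and (C4), for each closed node $v$, the entry $(v,\mathsf c_v)$ is the only possibly nonzero entry in its row and in its column. Triple products preserve this pattern.

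Every other block is a single column. There $AA'^\top A''=\langle A',A''\rangle A$, so zero entries remain zero. A helper column has only one possibly nonzero entry, and the triple product multiplies the three values of that entry. This preserves (C3). ∎

**Lemma A.2 (Closure under gradients).** *Every loss gradient at a point of $\mathcal V_i$ belongs to $\mathcal V_i$.*

*Proof.* Each defining condition involves a single sheet. It therefore suffices to check each constraint's contribution to the gradient on each sheet.

*Sheets other than the label sheet.* Fix a template and a sheet $j\ne j_0$. The template's helpers vanish on $j$, so $\Theta_j$ involves only principal features. By (8),
$$\frac{\partial E}{\partial x_{jf}}=e^{-\Theta_{j_0}(0)}\sum_te^{\Theta_j(t)}\,u_f\operatorname{Re}\chi_f(t).\tag{11}$$

Suppose $x_{jf}=0$ and $u_f\ne0$. The frequency of $f$ lies outside the span of the frequencies occurring in $\Theta_j$. Some translation of $t$ therefore fixes $\Theta_j$ and multiplies $\chi_f$ by a number other than $1$. Thus (11) vanishes. This verifies every condition that requires a zero entry.

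Condition (C3) concerns helpers used only by templates with label sheet $0$, so it receives no contribution here.

For (10), take $j=0$. A template with another label sheet that involves $\mathsf c_v$ or $\mathsf s_v$ has exactly these two principal features, with coefficients of equal magnitude. For uniform $t\in\mathbb G$, the pair
$$\big(u_{\mathsf c_v}\operatorname{Re}\chi_{\mathsf c_v}(t),\ u_{\mathsf s_v}\operatorname{Re}\chi_{\mathsf s_v}(t)\big)$$
is exchangeable. To see this, apply the automorphism of $\mathbb G$ dual to $\pi_v$, followed by translation by $t_*$ if the coefficients have opposite signs. Under (10), $\Theta_0$ is a multiple of the sum of this pair. The two derivatives (11) are therefore equal.

*The label sheet.* Inequalities involve only unrestricted entries on their label sheet. The same is true of (in) and (out) at a node that is not closed.

Consider the two templates of an equality. On any other sheet their scores are negatives of each other, and $\Theta_j(t+t_*)=-\Theta_j(t)$. The other sheets thus contribute the same amount to the sum in (8) for both templates. Regard their total loss as a function of the label-sheet entries, with the other sheets held fixed.

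Negating the principal entries exchanges the two templates and preserves this function. Hence, if all principal entries of the equality vanish, so do the corresponding derivatives. This verifies (C4). It also handles the principal entries in (in) and (out) at nodes beyond the frontier.

Now let $v$ be any closed node. Let $\Pi_v$ exchange the entries of $\mathsf c_v$ and $\mathsf s_v$ and permute the helpers by $\pi_v$. Changing variables in (8) by the automorphism dual to $\pi_v$ gives two symmetries.

- The map $\Pi_v$ preserves the loss of each template of (in).
- The map $\Pi_v$, combined with negation of the entry of $\mathsf y_v$, exchanges the losses of the two templates of (out).

By (10), (C2), and (C3), the current point is fixed by both maps. Both contributions to the gradient therefore satisfy (10) and (C3), and the contribution of (out) to $\mathsf y_v$ is zero. The constraint (in) can contribute to $\mathsf y_{v^-}$ only when $v$ is a frontier node, and that entry is then unrestricted. ∎

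### A.4 Margins and Proof of Lemma 4.4

**A large optimal margin.** Set $x_{0,\mathsf b}$ and all entries $x_{0,\mathsf s_v}$, $x_{0,\mathsf y_v}$, and $x_{v,\mathsf c_v}$ equal to $1$. Set every helper equal to $1$ on its home sheet, and let all other entries vanish. The block with frequency $\alpha$ is an identity matrix, and every other block is a unit column. Hence $\|W(x)\|_{\rm op}=1$.

Every constraint in the table holds, so every margin (9) is at least $2$. Consider another competitor on the label sheet. Because the helper family spans $\mathbb F_\ell^4$, the even helpers contribute at least $L'(1-\cos(2\pi/\ell))$ to its margin. Against a competitor on another sheet they contribute at least $4L'$. All remaining terms are independent of $L'$. For any $L$, a sufficiently large $L'$ therefore gives $\gamma_*\ge2$.

**A small reachable margin.** Let $x\in\mathcal V_m$ satisfy $\|W(x)\|_{\rm op}=1$ and $\mu(W(x))=2\gamma$. We may assume $\gamma>0$. Every entry of $x$ has magnitude at most $1$.

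By (9), each inequality in the table holds with right side $\gamma$. Each equality holds up to error $8/L$, because it has at most eight odd helpers. In particular,
$$x_{0,\mathsf b}\ge\gamma,\qquad x_{v,\mathsf c_v}\ge\gamma,\qquad|x_{v,\mathsf b}|\le\frac8L,\qquad|x_{v,\mathsf c_{v'}}|\le\frac8L\quad(v'\ne v).$$
Subtracting (out) from (in) gives
$$2x_{0,\mathsf c_v}\ge x_{0,\mathsf y_{v^-}}-x_{0,\mathsf y_v}-16/L.$$
The last node of each chain is closed, so its entry $x_{0,\mathsf y_v}$ vanishes. Summing over all nodes yields
$$\sum_vx_{0,\mathsf c_v}\ge J\gamma/2-8\nu/L.$$

Order the block with frequency $\alpha$ so that sheet $0$ and feature $\mathsf b$ come first. Multiply it on both sides by the unit vector $2^{-1/2}(1,\nu^{-1/2},\dots,\nu^{-1/2})$. This gives
$$\begin{aligned}1&\ge\frac12\Big(x_{0,\mathsf b}+\frac1{\sqrt\nu}\sum_v(x_{0,\mathsf c_v}+x_{v,\mathsf b})+\frac1\nu\sum_{v,v'}x_{v,\mathsf c_{v'}}\Big)\\&\ge\gamma\Big(1+\frac{\sqrt\nu}{4N}\Big)-O(\nu/L).\end{aligned}$$
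Choose $L$ large enough that this forces $\gamma\le(1+\sqrt\nu/(5N))^{-1}$, and then choose $L'$. Since $\sqrt\nu/5\ge\sqrt p/61$ and $\widehat\gamma(W(x))/\gamma_*\le\gamma$, inequality (2) follows. Together with Lemmas A.1 and A.2, this proves Lemma 4.4. ∎

## B Upper Bound

We use two standard facts about symmetric matrices. A convex scalar function has a convex trace extension. A Lipschitz scalar function, applied spectrally, has the same Lipschitz constant in Frobenius norm.

### B.1 The Penalty

**Lemma B.1 (Scalar bounds).** *On $[0,1]$ we have $2\delta y\le\xi'(y)\le14y$. The function $F$ is positive, decreasing, convex, $3$-Lipschitz, and $14$-smooth on $\mathbb R$. Moreover,*
$$F(6)\le\delta/3,\qquad F(5/4)\ge1/72,\qquad F(-t)\ge1/72+t\quad(t\ge0).$$

*Proof.* Put $u=2y-1$ and $\varsigma(y)=(1+\psi_q(u))/2$. Then $\varsigma$ is the $q$-fold iterate of $\theta(y)=3y^2-2y^3$. The function $\xi_0=(u^2+\lambda^{-2})\varsigma$ has derivative
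$$\xi_0'=4u\varsigma+(u^2+\lambda^{-2})\varsigma'.$$

This is nonnegative for $y\ge1/2$. The map $\theta$ preserves $(0,1/2]$ and satisfies $y\theta'(y)/\theta(y)\ge3/2$ there. Hence $\varsigma'/\varsigma\ge\lambda/y\ge2\lambda$ on this interval. Since $4|u|/(u^2+\lambda^{-2})\le2\lambda$, we again have $\xi_0'\ge0$.

The polynomial $\psi_q$ is odd, and it is increasing and concave on $[0,1]$. Thus $|u|\varsigma'\le1$ and $\varsigma'\le\lambda$, so $(u^2+\lambda^{-2})\varsigma'\le2$. It follows that $\xi_0'\le2$ on $[1/6,1/2]$ and $\xi_0'\le6$ on $[1/2,1]$. On $[0,1/6]$ we have $\theta(y)\le y$ and $\theta'(y)\le6y\le1$, so $\varsigma'\le6y$. In all three ranges $\xi_0'\le12y$, which proves the bounds on $\xi'$. The qualitative properties of $F$ follow, using $\xi(0)=0$ and $1\le\xi(1)\le3$.

Iterating $3\theta(y)\le(3y)^2$ gives $\varsigma(y)\le12y^2\,2^{-2^q}$ for $y\le1/6$. By the choice of $q$, we have $\xi(y)\le2\delta y^2$ there. Hence $F(6)\le\delta/3$.

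For $s\in[5/4,3/2]$ we have $\xi(1/s)\ge1/18$, so $F(5/4)\ge1/72$. Finally, $F'\le-1$ on $(-\infty,1]$. ∎

For $S\succ0$, write $\|A\|_S=\|S^{1/2}A\|_{\rm F}$. For $0\prec R\preceq I$, let $\mathcal B(S;R)$ be the Bregman divergence of $\operatorname{tr}F$ with base point $R^{-1}$:
$$\mathcal B(S;R)=\operatorname{tr}F(S)-\operatorname{tr}F(R^{-1})+\langle\xi(R),S-R^{-1}\rangle.$$
The corresponding divergence of $\operatorname{tr}S^{-1}$ is
$$\operatorname{tr}(S^{-1}-2R+RSR)=\|R-S^{-1}\|_S^2.$$
By Lemma B.1, both $F(s)-\delta/s$ and $7/s-F(s)$ are convex on $[1,\infty)$. Consequently,
$$\delta\|R-S^{-1}\|_S^2\le\mathcal B(S;R)\le7\|R-S^{-1}\|_S^2\qquad(S\succeq I).\tag{12}$$

The function $\mathcal B(\cdot\,;R)$ is nonnegative and $14$-smooth, so $\|\nabla\mathcal B\|_{\rm F}^2\le28\mathcal B$. Smoothness and Young's inequality then give, for all symmetric $S,S'$,
$$\mathcal B(S';R)\le2\mathcal B(S;R)+14\|S'-S\|_{\rm F}^2.\tag{13}$$

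### B.2 Tracking the Inverse

Set $\hat S_0=S_0=6I$, $\Delta_0=0$, and $e_0=0$. For $j\ge1$, define
$$\Delta_j=X_j-\hat X_j=\frac{\bar D_j-\bar D_{j-1}}a,\qquad e_j=\|R_j-\hat S_j^{-1}\|_{\hat S_j},\qquad f_j=\|R_j-S_{j-1}^{-1}\|_{S_{j-1}}.$$

**Lemma B.2 (Accumulated inversion error).** *Suppose stages $0,\dots,b-1$ are regular. Then $\hat S_j\succeq I$ and $0\prec R_j\preceq I$ for $j\le b$, and*
$$14\sum_{j=1}^be_j^2\le\sum_{j=1}^b\|\Delta_j\|_{\rm F}^2+\delta\sum_{j=1}^bf_j^2.\tag{14}$$

*Proof.* Fix $1\le j\le b$. Regularity gives $\|X_{j-1}\|_{\rm op}\le r_{j-1}$ and $\|\Delta_{j-1}\|_{\rm F}\le1/50$. Expanding the Gram matrices yields
$$\|S_{j-1}-\hat S_{j-1}\|_{\rm F}\le\frac{13}6\|\Delta_{j-1}\|_{\rm F}\le\frac1{20},\qquad\|\hat S_j-S_{j-1}\|_{\rm op}\le\frac2a+\frac{13}{600}\le\frac1{20}.$$
Thus $\hat S_{j-1}$, $S_{j-1}$, and $\hat S_j$ all dominate $I$ and are within $1/10$ of one another in spectral norm. Their weighted norms differ by at most a factor of two.

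We show by induction that $\frac34\hat S_j^{-1}\preceq R_j\preceq\hat S_j^{-1}$. This holds at $j=0$. If it holds at $j-1$, the residual
$$Q=I-\hat S_j^{1/2}R_{j-1}\hat S_j^{1/2}$$
satisfies $\|Q\|_{\rm op}\le1/2$. Each Schulz step squares the residual, so the final residual lies between $0$ and $I/4$. This completes the induction. It also gives
$$e_j=\|Q^{2^q}\hat S_j^{-1/2}\|_{\rm F}\le2^{1-2^q}\|Q\hat S_j^{-1/2}\|_{\rm F}\le\delta\|R_{j-1}-\hat S_j^{-1}\|_{\hat S_j}.$$

Split the last difference as
$$(R_{j-1}-\hat S_{j-1}^{-1})+(\hat S_{j-1}^{-1}-S_{j-1}^{-1})+(S_{j-1}^{-1}-R_j)+(R_j-\hat S_j^{-1}).$$
By the resolvent identity, the second term has $S_{j-1}$-norm at most $3\|\Delta_{j-1}\|_{\rm F}$. Hence
$$e_j\le2\delta\big(e_{j-1}+3\|\Delta_{j-1}\|_{\rm F}+f_j+e_j\big).$$
Square, sum over $j\le b$, and move the terms containing $e_j^2$ to the left. As $\delta\le1/250$, this gives
$$\sum e_j^2\le17\delta^2\Big(9\sum\|\Delta_j\|_{\rm F}^2+\sum f_j^2\Big),$$
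which implies (14). ∎

### B.3 Proof of Lemma 4.5

Put $w=1000\rho a$, so that $\tau=400w/a^2$.

**The spectral term.** Fix $j\le b$ and let $V=\hat X_j/r_j$. Lemma B.2 gives $\|V\|_{\rm op}\le1$. Consider the linear map
$$\mathcal A(X,r)=r(I+VV^\top)-VX^\top-XV^\top.$$
For $r>0$,
$$\mathcal A(X,r)=rI-\frac{XX^\top}r+\frac{(X-rV)(X-rV)^\top}r.$$
In particular, $\mathcal A(X_{j-1},r_{j-1})\succeq S_{j-1}$ and $\mathcal A(U,1)\succeq0$.

Set $S'_j=\mathcal A(X_j,r_j)$. Linearity gives
$$S'_j-S_{j-1}\succeq\frac1a\mathcal A(\bar D_j,1)\succeq\frac1a\mathcal A(\bar D_j-U,0).$$
Pairing with $\xi(R_j)\succeq0$ and using (4), we obtain
$$\langle\xi(R_j),S_{j-1}-S'_j\rangle\le\frac1w\langle Y_j,\bar D_j-U\rangle.$$
We also have
$$S_j=S'_j-\Delta_j\Delta_j^\top/r_j,\qquad\|S'_j-\hat S_j\|_{\rm F}\le2\|\Delta_j\|_{\rm F}.$$
Use $|F'|\le3$ and $r_j\ge6$, followed by (13) and (12). This yields
$$\begin{aligned}\operatorname{tr}F(S_j)-\operatorname{tr}F(S_{j-1})&\le\langle\xi(R_j),S_{j-1}-S'_j\rangle+\mathcal B(S'_j;R_j)-\mathcal B(S_{j-1};R_j)+\tfrac12\|\Delta_j\|_{\rm F}^2\\&\le\frac1w\langle Y_j,\bar D_j-U\rangle+57\|\Delta_j\|_{\rm F}^2+14e_j^2-\delta f_j^2.\end{aligned}$$
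This step does not require stage $j$ itself to be regular. Sum over $j$, apply (14), and use $58w/a^2\le\tau/2$:
$$\sum_{j=1}^b\langle Y_j,\bar D_j-U\rangle\ge w\operatorname{tr}F(S_b)-wpF(6)-\frac\tau2\sum_{j=1}^b\|\bar D_j-\bar D_{j-1}\|_{\rm F}^2.\tag{15}$$

**The loss term.** Apply smoothness and convexity of $\Phi$ at the point $W_{t-1}+\eta D_{t-1}$. Subtracting the resulting bounds gives
$$\Phi(W_t)-\Phi(W_{t-1})\le-\eta\langle G_t,D_t\rangle+\frac{\eta\sigma}2\|D_t-D_{t-1}\|_{\rm F}^2.$$
By (1),
$$K\mu(Z_b)\ge\sum_{t=1}^{bK}\langle G_t,D_t\rangle-\frac\Gamma\eta-\frac\sigma2\sum_{t=1}^{bK}\|D_t-D_{t-1}\|_{\rm F}^2.\tag{16}$$

**Combining the terms.** For an update $t$ in stage $j$, equation (5) says that
$$G_t-Y_j=\sigma(D_t-D_{t-1})+\tau(D_t-\bar D_{j-1}).$$
Pair this with $D_t-U$ and use the identity
$$2\langle D-D',D-U\rangle=\|D-D'\|_{\rm F}^2+\|D-U\|_{\rm F}^2-\|D'-U\|_{\rm F}^2.$$
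The distances to $U$ with coefficient $\sigma$ telescope. Those with coefficient $\tau$ telescope after Jensen's inequality is applied within each stage. Since $\langle G_t,U\rangle\ge\gamma_*$ and $\|U\|_{\rm F}^2\le p$,
$$\begin{aligned}\sum_{t=1}^{bK}\langle G_t,D_t\rangle\ge{}&bK\gamma_*+K\sum_{j=1}^b\langle Y_j,\bar D_j-U\rangle-\frac{(\sigma+K\tau)p}2+\frac{K\tau}2\|\bar D_b-U\|_{\rm F}^2\\&+\frac\sigma2\sum_{t=1}^{bK}\|D_t-D_{t-1}\|_{\rm F}^2+\frac{K\tau}2\sum_{j=1}^b\|\bar D_j-\bar D_{j-1}\|_{\rm F}^2.\end{aligned}$$
Insert this and (15) into (16). Both sums of squared increments cancel. After division by $K$, the remaining constant is
$$wpF(6)+\frac{\tau p}2+\frac{\Gamma/\eta+\sigma p/2}K\le\frac43\rho a+\frac54\rho a+\frac32\rho\sqrt p\le3\rho a.$$
This proves (7). ∎

### B.4 Proof of Theorem 4.2

**Lemma B.3 (Preservation of regularity).** *For any $\rho>0$, if stages $0,\dots,b-1$ are regular and*
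$$\mu(Z_b)\le b\gamma_*+6\rho a,\tag{17}$$
*then stage $b$ is regular.*

*Proof.* By (7), $\operatorname{tr}F(S_b)\le0.009<1/72$, so $S_b\succeq\frac54I$. Also,
$$\|\bar D_b-U\|_{\rm F}^2\le18\rho a/\tau=4.5\cdot10^{-5}a^2.$$
Since $\|U\|_{\rm F}\le a/400$, we obtain $\|\bar D_b\|_{\rm F}\le a/100$. ∎

Now suppose that $\rho\ge\gamma_*$ and that all stages before $b$ are regular. Assume for a contradiction that $\|X_b\|_{\rm op}=r_b+t$ with $t>0$. Then $S_b$ has an eigenvalue at most $-2t$, so $\operatorname{tr}F(S_b)\ge1/72+2t$. On the other hand,
$$\mu(Z_b)\le\gamma_*\|Z_b\|_{\rm op}\le b\gamma_*+\rho a(6+t).$$
Inequality (7) then gives $\operatorname{tr}F(S_b)\le(9+t)/1000$, a contradiction.

Hence $\|Z_b\|_{\rm op}\le b+6a$. This implies (17), so stage $b$ is regular. By induction, every $b$ satisfies
$$\|Z_b\|_{\rm op}\le b+6a,\qquad\mu(Z_b)\ge b\gamma_*-3\rho a.\tag{18}$$
For $b>3\rho a/\gamma_*$ the last quantity is positive, and
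$$\gamma_*-\widehat\gamma(W_{bK})\le\frac{6a\gamma_*+3\rho a}{b+6a}\le\frac{9\rho a}b.$$
This is (6). ∎

### B.5 Proof of Corollary 4.3

**Lower bound.** Suppose $m+1<\sqrt p/(122\varepsilon)$. Since $\varepsilon\ge p^{-1/2}$, Theorem 4.1 applies. It gives a dataset on which every reachable margin is below $\gamma_*/(1+2\varepsilon)\le(1-\varepsilon)\gamma_*$. The inequality $\mathsf R\le\mathsf P$ was shown in Section 3.

**Upper bound.** Use the cross-entropy potential. By Theorem 4.2, it suffices to find $\rho\in[\gamma_*,8\gamma_*]$ within $O(\sqrt p)$ stages.

*An initial interval.* Run gradient descent on $\Phi$ from zero with step $B^{-2}$. This uses no products. Let $g_t$ be the Frobenius norms of the gradients, and stop once $\sum_tg_t^2\ge4B^2\Gamma$. This happens because (1) gives $g_t\ge\gamma_*/\sqrt p$. By smoothness and (1), the final iterate has
$$\mu(W)\ge\frac{\sum_tg_t^2}{4B^2},\qquad\|W\|_{\rm op}\le\frac{\sum_tg_t}{B^2}.$$
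Therefore $\frac14\min_tg_t\le\gamma_*\le\sqrt p\min_tg_t$.

*Shrinking the interval.* Suppose we know that $\gamma_*\in[\gamma_-,Q\gamma_-]$ with $Q>8$. Run the method with $\rho=Q^{1/3}\gamma_-$ for $b=\lceil18aQ^{-1/3}\rceil$ stages. Stop early if $\mu(Z_j)>\rho(j+6a)$ at some stage $j$.

By (18), an early stop certifies $\gamma_*>\rho$. Suppose instead that there is no early stop. If $\gamma_*>\rho$, then (17) holds at every stage, so all stages are regular by Lemma B.3. Inequality (7) gives
$$\gamma_*\le\rho(1+9a/b)\le\rho Q^{1/3}.$$
This bound also holds when $\gamma_*\le\rho$. Either outcome therefore reduces the ratio of the interval from $Q$ to $Q^{2/3}$.

Repeat until the ratio is at most $8$. There are $O(\log\log p)$ repetitions. Read in reverse order, their values of $Q^{-1/3}$ start below $1/2$ and decrease doubly exponentially. They use $O(a)=O(\sqrt p)$ stages in total.

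Finally, take $\rho$ to be the upper endpoint and run $\lceil28800\sqrt p/\varepsilon\rceil$ stages. By (6), the output has $\widehat\gamma\ge(1-\varepsilon)\gamma_*$. Each stage costs at most $4q+4=O(\log\log p)$ products. ∎
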